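# A Sharp Coupling-Gain Law for Exact Constrained Optimal Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator agents that must meet at a minimizer of a sum of private convex costs, subject to private convex inequalities, while sensing only the relative positions of their neighbors. Adibzadeh, Zamani, Suratgar and Menhaj proposed local primal-dual dynamics joined by a consensus term of gain $\beta$. We let $\beta$ be any smooth nondecreasing function of time and determine when this protocol is exact. It solves every convex problem that is free of an explicit resonance if and only if $\beta(t)\to\infty$ and $\int^\infty dt/\beta(t)=\infty$. Resonance is absent when the active constraint gradients are independent, and one agent can always remove it by choosing its dual gain generically. The trajectories themselves converge to the solution set, with no strict convexity, augmentation or regularization, even when the centralized primal-dual flow oscillates forever. The result covers balanced digraphs and nonlinear couplings. For nondegenerate problems with linear coupling we obtain the rate $O(1/t)$, whose exponent cannot be improved.

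## 1 Introduction

In optimal consensus, a team of agents has to agree on a point that minimizes the sum of their costs. Local constraints can be handled by projections with diminishing weights [2] or with discontinuous feedback [3]. Another approach attaches integral states to the consensus constraint. These states are then either initialized with zero sum [4] or communicated [5].

The paper [1] proposed a leaner protocol. Each agent runs the primal-dual dynamics of its own Lagrangian and adds a consensus term with constant gain $\beta$. Its Theorem 1 asserts convergence to an optimal point under convexity alone. That statement is not correct as it stands (see Example 1), and there are two obstacles to repairing it.

The first obstacle is that a constant gain leaves a bias unless the local problems have a common solution. This is known in the unconstrained case [6].

The second is that primal-dual dynamics converge under strict convexity [7] but may oscillate without it. Holding and Lestas [8] showed that the limiting oscillations solve linear equations. The known remedies change the dynamics, by augmentation [8, 9], phase-lead compensation [10, 11] or Tikhonov regularization [12, 13].

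The bias suggests letting $\beta$ grow. The closest results here are those of Attouch and Czarnecki [14] and Attouch, Cabot and Czarnecki [15] on monotone flows with a growing penalty. For linear coupling they assume $\int^\infty dt/\beta<\infty$, and for a general monotone operator they obtain convergence of time averages. The guarantees for the distributed saddle-point method of [16] also concern averages. High-gain arguments such as [17] transfer stability from the averaged dynamics to the network, so they do not apply when the averaged dynamics oscillate.

We show that a *slowly* growing gain overcomes both obstacles. An oscillation of the team requires oscillating forces between the agents, and the coupling dissipates these at a rate of order $1/\beta$. The effect resembles amplitude death in detuned oscillators [18]. Our integral condition has the form of the slow-decay condition of Tikhonov regularization [12], although nothing is regularized here. To our knowledge, the following points are new.

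i) The protocol of [1] solves all nonresonant convex problems exactly when $\beta\to\infty$ and $\int^\infty dt/\beta=\infty$. This regime is complementary to that of [14, 15], and we obtain convergence without averaging.

ii) For each of the three regimes (bounded, slow and fast gains) we give a necessary and sufficient condition on the problem. In the scalar setting of [1] this classification is complete. In higher dimension, necessity for slow gains uses locally Lipschitz gradients and $\int^\infty dt/\beta^2<\infty$. We show that this integral condition is sharp.

iii) In contrast to the remedies in [8–13], no state or term is added. In contrast to [4, 5], no special initialization or communication is required.

iv) We allow any dimension, any number of constraints, $C^1$ data, balanced digraphs and nonlinear couplings.

v) For nondegenerate problems with linear coupling, including nondegenerate linear programs, a suitable gain gives the error $O(1/t)$. In general no gain that solves the problem makes the error integrable.

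Section 2 sets up the problem and Section 3 contains the results and proofs. Section 4 works out two examples, and Section 5 concludes.

## 2 Problem Formulation

Take $N\ge2$ agents $\dot x_i=u_i$ with $x_i\in\mathbb R^d$. Agent $i$ holds a cost $f_i$ and constraint functions $g_k$, $k\in K_i$. The sets $K_i$, which may be empty, partition $\{1,\dots,m\}$, and $i(k)$ denotes the owner of constraint $k$. The team problem is
$$\min_{y\in\mathbb R^d}\ \sum_i f_i(y)\quad\text{subject to}\quad g_k(y)\le0,\quad k=1,\dots,m.\tag{1}$$
Its solution set is $X^*$ and its value is $f^*$. We call it *compatible* if the $N$ local problems $\min\{f_i(y):g_k(y)\le0,\ k\in K_i\}$ have a common solution.

**Assumption 1.** All $f_i$ and $g_k$ are convex and $C^1$, and $X^*$ is nonempty and bounded.

**Assumption 2** (Slater). Some $y$ satisfies $g_k(y)<0$ for all $k$.

In [1] Slater's condition is printed with a weak inequality. We use the standard strict form, which ensures that multipliers exist.

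Write $x=(x_1,\dots,x_N)$, and let $\Pi$ be the orthogonal projector onto $V=\{x:\sum_ix_i=0\}$. The network is described by a map $H:\mathbb R^{Nd}\to V$.

**Assumption 3.** $H$ is continuous, $H(0)=0$ and $H(x)=H(\Pi x)$. On $V$ it is strictly monotone, and $\langle\xi,H(\xi)\rangle/|\xi|\to\infty$ as $|\xi|\to\infty$.

This holds for the Laplacian coupling $H_i(x)=\sum_ja_{ij}(x_i-x_j)$ of a strongly connected weight-balanced digraph, and so for the connected undirected graphs of [1]. On a connected undirected graph it also holds for $H_i(x)=\sum_ja_{ij}|x_i-x_j|^{\mu-1}(x_i-x_j)$ with any $\mu>0$. A continuous coercive map of $V$ is onto [19, Ch. I]. Hence $H|_V$ is a bijection, and its inverse $H^{-1}$ is continuous and strictly monotone.

States are pairs $z=(x,\lambda)\in\mathbb R^{Nd}\times\mathbb R^m_+$. Define
$$L(x,\lambda)=\sum_if_i(x_i)+\sum_k\lambda_kg_k(x_{i(k)}),\qquad F=\nabla_xL,\qquad p=-\Pi F.$$
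The vector $p(z)$ is the force that the network must transmit to keep the agents together.

Let $\mathcal C$ be the set of states with $x=\mathbf 1\otimes y$ for some $y$. Let $Z^*\subset\mathcal C$ be the set of KKT points, defined by $\sum_iF_i=0$, $g_k(y)\le0$ and $\lambda_kg_k(y)=0$. Under Assumptions 1 and 2, $Z^*=(\mathbf 1\otimes X^*)\times\Lambda^*$ with $\Lambda^*$ nonempty, compact and convex [20, §§28–29].

For a convex $C^1$ function $\varphi$, put $D_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle\ge0$. If $D_\varphi(a,b)=0$, then $a$ minimizes $D_\varphi(\cdot,b)$, so $\nabla\varphi(a)=\nabla\varphi(b)$. In particular, $\nabla\varphi$ is constant on any convex set on which $\varphi$ is affine. We use this fact without further comment.

**Lemma 1.** The set $P^*=p(Z^*)$ is compact and convex. It contains exactly one $p^\circ$ for which $w=H^{-1}(p^\circ)$ satisfies
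$$\langle w,q-p^\circ\rangle\ge0\qquad\text{for all }q\in P^*.\tag{2}$$
Moreover, $p^\circ=0$ if and only if the problem is compatible.

*Proof.* Fix $\lambda\in\Lambda^*$. The convex functions $f_i+\sum_{k\in K_i}\lambda_kg_k$ have constant sum on $X^*$, so each is affine there. Thus $p|_{Z^*}$ is an affine function of $\lambda$ alone, which gives the first claim.

A continuous variational inequality on a compact convex set has a solution [19, Ch. I], and strict monotonicity makes it unique. So $p^\circ=0$ exactly when $0\in P^*$. The latter says that one point satisfies the KKT conditions of every local problem. By Assumption 2 this is compatibility. ∎

Put $Z^\circ=\{z\in Z^*:p(z)=p^\circ\}$. At a point $z^*=(\mathbf 1\otimes x^*,\lambda^*)\in Z^*$ we write
$$A=\{k:g_k(x^*)=0\},\qquad M_i=\sum_{k\in K_i\cap A}\nabla g_k(x^*)\nabla g_k(x^*)^\top.$$

**Definition 1.** A *mode* at $z^*\in Z^*$ is a pair $v\ne0$, $\omega>0$ such that

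- (M1) all $f_i$, and all $g_k$ with $k\in A$, are affine on $x^*+[-\delta,\delta]v$ for some $\delta>0$;
- (M2) $\langle\nabla g_k(x^*),v\rangle=0$ whenever $k\in A$ and $\lambda_k^*=0$;
- (M3) $\frac1N\sum_iM_iv=\omega^2v$.

The mode is *resonant* if $z^*\in Z^\circ$ and $M_iv=\omega^2v$ for every $i$. The problem is *nonresonant* if it has no resonant mode.

Modes are common. For instance, a linear program has one as soon as its optimal vertex has positive multipliers on all active constraints. Resonance is exceptional, since it asks all agents to have the same natural frequency in a common direction.

## 3 Main Results

Let $\beta:[0,\infty)\to(0,\infty)$ be $C^1$ and nondecreasing, and put $\varepsilon=1/\beta$. The protocol is
$$\dot x_i=-F_i(z)-H_i(\beta(t)x),\qquad\dot\lambda_k=[g_k(x_{i(k)})]^+_{\lambda_k}.\tag{3}$$
Here $[a]^+_b$ equals $a$ if $a>0$ or $b>0$, and equals $0$ otherwise.

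For Laplacian coupling and constant $\beta$, this is the protocol of [1]. A gradient gain $\alpha>0$ and dual gains $\kappa_k>0$ are covered as well: replace $f_i,g_k,\lambda_k$ by $\alpha f_i,\sqrt{\alpha\kappa_k}\,g_k,\sqrt{\alpha/\kappa_k}\,\lambda_k$.

We say that the protocol *solves* (1) if $\operatorname{dist}(x(t),\mathbf 1\otimes X^*)\to0$ for every initial time $t_0\ge0$ and every initial state. Assumptions 1–3 are in force throughout.

We shall compare (3) with the centralized flow on $\mathcal C$, in which every agent follows the average gradient:
$$\dot x=-F(z)-p(z),\qquad\dot\lambda_k=[g_k(x_{i(k)})]^+_{\lambda_k}.\tag{4}$$
Both systems have local absolutely continuous solutions, as does every continuous vector field projected on the tangent cones of a closed convex set [21].

Both have the form $\dot x=-F(z)-q$ with an input $q\in V$, and $\dot\lambda_k=g_k+\nu_k$ with $\nu_k\ge0$ and $\lambda_k\nu_k=0$. For two such trajectories $z,\hat z$, expanding the derivative gives, almost everywhere,
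$$\begin{aligned}\frac{d}{dt}\frac{|z-\hat z|^2}{2}={}&-\langle x-\hat x,q-\hat q\rangle-\sum_i\big[D_{f_i}(x,\hat x)+D_{f_i}(\hat x,x)\big]\\&-\sum_k\big[\lambda_kD_{g_k}(\hat x,x)+\hat\lambda_kD_{g_k}(x,\hat x)+\lambda_k\hat\nu_k+\hat\lambda_k\nu_k\big].\end{aligned}\tag{5}$$
Here and below, each function is evaluated at its owner's block. All terms in the brackets are nonnegative.

It follows that the distance between two solutions of (3) is nonincreasing, and likewise for (4). Thus (4) defines a nonexpansive semigroup $S_t$ on $\mathcal C$. Its set of equilibria is $Z^*$, so its orbits are bounded.

If $z$ solves (3), $\zeta$ solves (4) and $|p(\zeta)|\le R$, then
$$\frac d{dt}\frac{|z-\zeta|^2}2\le-\langle\Pi x,H(\beta x)-p(\zeta)\rangle\le\min\{R|\Pi x|,\ c_R\,\varepsilon\},\tag{6}$$
where $c_R=\sup_{\xi\in V}(R|\xi|-\langle\xi,H(\xi)\rangle)<\infty$. Hence solutions of (3) are global. Finally, convexity gives, for all $\tilde x$ and all $\tilde\lambda\ge0$,
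$$-\langle x-\tilde x,F(z)\rangle+\langle\lambda-\tilde\lambda,\dot\lambda\rangle\le L(\tilde x,\lambda)-L(x,\tilde\lambda).\tag{7}$$

We begin with consensus and with the relation between the two flows.

**Proposition 1.**

(a) For each bounded set of states there is $K$ such that, while a solution of (3) stays in that set,
$$|\Pi x(t)|\le\max\{|\Pi x(t_1)|-(t-t_1),\ K\varepsilon(t_1)\},\qquad t\ge t_1.$$
In particular, $\Pi x\to0$ along bounded solutions if $\beta\to\infty$.

(b) Let $z_n$ solve (3), let $z_n(t_n)\to\zeta\in\mathcal C$, and fix $T>0$. Suppose that $\varepsilon(t_n)\to0$ or that $\sup_{[t_n,t_n+T]}|\Pi x_n|\to0$. Then, uniformly in $s\in[0,T]$,
$$z_n(t_n+s)\to S_s\zeta,\qquad\int_{t_n}^{t_n+s}H(\beta x_n)\,dt\to\int_0^sp(S_t\zeta)\,dt.$$

(c) The $\omega$-limit set $\Omega$ of a bounded solution with $\Pi x\to0$ satisfies $S_t\Omega=\Omega$ for all $t\ge0$.

*Proof.* (a) Let $R$ bound $|p|$ on the set. Choose $K$ so that $\langle\xi,H(\xi)\rangle\ge(R+1)|\xi|$ for $\xi\in V$ with $|\xi|\ge K$. Since $\Pi\dot x=p(z)-H(\beta x)$, we have $\frac d{dt}|\Pi x|\le-1$ whenever $|\Pi x|\ge K\varepsilon(t_1)$.

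(b) The first limit follows from (6). The second follows by integrating the $x$-equations of (3) and (4).

(c) If $z(t_n)\to\zeta$, apply (b) at the times $t_n$, and along a convergent subsequence of $z(t_n-t)$. ∎

The next lemma plays the role of an invariance principle. The isometry argument in it goes back to Dafermos and Slemrod [22]. The linearity of the limiting motion is due to Holding and Lestas [8] for $C^2$ data. We give a proof because we need $C^1$ data and information on the forces.

**Lemma 2.**

(a) For a mode at $z^*$ and small $a>0$, the formulas
$$\hat y=x^*+av\cos\omega t,\qquad\hat\lambda_k=\lambda_k^*+\frac a\omega\langle\nabla g_k(x^*),v\rangle\sin\omega t\quad(k\in A),\tag{8}$$
with $\hat\lambda_k=0$ for $k\notin A$, define a solution $\hat z$ of (4) that periodically violates a constraint. If the mode is resonant, then $p(\hat z)\equiv p^\circ$.

(b) Let $\Omega\subset\mathcal C$ be compact with $S_t\Omega=\Omega$ for all $t\ge0$. Every orbit $\zeta(t)$ in $\Omega$ is a constant $\bar\zeta\in Z^*$ plus finitely many sinusoids, and the time mean of $p(\zeta(t))$ is $p(\bar\zeta)$. If the orbit is not constant, there is a mode at $\bar\zeta$. If in addition $p(\zeta(t))\equiv p^\circ$, this mode is resonant.

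*Proof.* (a) Take $a<\delta$ so small that positive multipliers stay positive and inactive constraints stay inactive. By (M1) and (M2), the multiplier equations hold and
$$F_i(\hat z)=F_i(z^*)+\tfrac a\omega M_iv\sin\omega t.$$
Now (M3) gives (4), and resonance gives $p(\hat z)=p(z^*)=p^\circ$. By (M3), some $k\in A$ has $\langle\nabla g_k(x^*),v\rangle\ne0$, and for this $k$ the function $g_k(\hat y)$ changes sign.

(b) Write $\zeta=(\mathbf 1\otimes y,\lambda)$. A nonexpansive map of a compact metric space onto itself is an isometry [23, §1.6]. So all brackets in (5) vanish for the pair $\zeta(\cdot)$, $\zeta(\cdot+s)$, for every $s\ge0$. Therefore
$$D_{f_i}(y(t),y(s))=0,\qquad\lambda_k(s)D_{g_k}(y(t),y(s))=0$$
for all $s,t\ge0$, and $\lambda_k(s)\nu_k(t)=0$ for almost all $(s,t)$.

Let $J=\{k:\lambda_k\not\equiv0\}$, and let $Y$ be the closed convex hull of the range of $y$. The identities show that all $f_i$, and all $g_k$ with $k\in J$, are affine on $Y$. They also show that $\nu_k=0$ almost everywhere for $k\in J$. For $k\notin J$, the multiplier equation forces $g_k\le0$ on $Y$.

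Consequently $(\sqrt Ny,\lambda_J)$ is a bounded solution of an affine equation with a skew-symmetric matrix. It is therefore an equilibrium $(\sqrt N\bar y,\bar\lambda_J)$ of that equation plus finitely many sinusoids. We have $\bar y\in Y$, and for $k\in J$ we have $g_k(\bar y)=0$ and $\bar\lambda_k>0$. Hence $\bar\zeta\in Z^*$. The relevant gradients are constant on $Y$, so the mean of $p(\zeta)$ is $p(\bar\zeta)$.

Put $M_i^J=\sum_{k\in K_i\cap J}\nabla g_k(\bar y)\nabla g_k(\bar y)^\top$. Differentiation gives
$$\ddot y=-\tfrac1N\textstyle\sum_iM_i^J(y-\bar y).$$
If $y$ is constant, so is $\lambda$. Otherwise choose $\omega>0$ and $\phi$ such that the mean $v$ of $2\cos(\omega t+\phi)\,y(t)$ is nonzero. The points $\bar y\pm v/2$ are the means of $(1\pm\cos(\omega t+\phi))y(t)$, so they lie in $Y$.

An active $g_k$ with $k\notin J$ is nonpositive on the segment between these points and zero at its midpoint. It thus vanishes on the segment. This proves (M1), (M2) and $M_iv=M_i^Jv$, and the equation for $\ddot y$ gives (M3).

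If $p(\zeta)\equiv p^\circ$, then $\bar\zeta\in Z^\circ$ and $\dot y=-F_i(\zeta)-p_i^\circ$ for each $i$. Differentiating gives $\ddot y=-M_i^J(y-\bar y)$, hence $M_iv=\omega^2v$. ∎

We now come to the key estimate. Put $e(z)=\frac12\operatorname{dist}(z,Z^\circ)^2$. By (6), there is $c$ such that
$$e(z(t+s))\le e(z(t))+c\,s\,\varepsilon(t),\qquad s\ge0.\tag{9}$$
For slow gains this error is not summable. The next lemma shows that, over a suitable window, the term of order $\varepsilon$ is in fact negative.

**Lemma 3.** Let $\beta\to\infty$, let the problem be nonresonant, and let $\zeta\in\mathcal C\setminus Z^\circ$. There are $T\ge1$, $\kappa>0$, $C>0$, $t_1$ and a neighborhood $U$ of $\zeta$ such that every solution of (3) with $z(t)\in U$ and $t\ge t_1$ satisfies
$$e(z(t+T))\le e(z(t))-\kappa\varepsilon(t)+C\big(\varepsilon(t)-\varepsilon(t+T)\big).\tag{10}$$

*Proof.* The function $e(S_t\zeta)$ is nonincreasing. If it is not constant, choose $T\ge1$ with $e(S_T\zeta)<e(\zeta)$. Then (10) follows from Proposition 1(b). So assume $e(S_t\zeta)\equiv e(\zeta)>0$.

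*Step 1: forces along the centralized orbit.* The $\omega$-limit set $\Omega$ of $S_t\zeta$ satisfies $S_t\Omega=\Omega$. So there are $\zeta_n\in\Omega$ with $|S_n\zeta-S_n\zeta_n|\to0$. For a cluster point $\zeta'$ of $(\zeta_n)$, nonexpansiveness gives $|S_t\zeta-S_t\zeta'|\to0$.

Suppose that $p(S_t\zeta')\equiv p^\circ$. By Lemma 2(b) and nonresonance, $\zeta'$ would be an equilibrium in $Z^\circ$, which contradicts $e(S_t\zeta)\equiv e(\zeta)>0$. Hence the almost periodic function $|p(S_t\zeta')-p^\circ|$ has a positive mean, which we call $2\eta$. It follows that $|p(S_t\zeta)-p^\circ|$ has mean $2\eta$. By Lemma 2(b), the mean of $p(S_t\zeta)$ lies in $P^*$.

*Step 2: dissipation in the coupling.* Define
$$\theta=\min\{\langle H^{-1}(p^\circ+\eta n)-w,n\rangle:\ n\in V,\ |n|=1\}>0.$$
The function $s\mapsto\langle H^{-1}(p^\circ+sn)-w,n\rangle$ is nondecreasing and vanishes at $0$. Therefore, for all $\xi\in V$,
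$$\langle\xi-w,H(\xi)-p^\circ\rangle\ge\theta\big(|H(\xi)-p^\circ|-\eta\big).$$
Put $\psi(q)=\langle w,q\rangle+\theta(|q|-\eta)$. Apply the first inequality in (6) to the point of $Z^\circ$ nearest to $z(t)$, and take $\xi=\beta\Pi x$. This gives
$$e(z(t+T))-e(z(t))\le-\int_t^{t+T}\varepsilon\,\psi\big(H(\beta x)-p^\circ\big).\tag{11}$$
By Step 1 and (2), the mean of $\psi(p(S_t\zeta)-p^\circ)$ is at least $\theta\eta$. Fix $T\ge1$ such that
$$2\kappa:=\int_0^T\psi\big(p(S_s\zeta)-p^\circ\big)\,ds>0.$$

*Step 3: transfer to the network.* For $s\in[0,T]$, put
$$Q(s)=\int_t^{t+s}\big(H(\beta x)-p^\circ\big),\qquad\Psi(s)=\int_0^s\psi(Q')=\langle w,Q(s)\rangle+\theta\operatorname{Var}_{[0,s]}Q-\theta\eta s.$$
As $z(t)\to\zeta$ and $t\to\infty$, Proposition 1(b) shows that $Q(s)$ tends uniformly to $\int_0^s(p(S_r\zeta)-p^\circ)\,dr$. Total variation is lower semicontinuous under uniform convergence. So for suitable $U$, $t_1$ and $C_1$ we have $\Psi(T)\ge\kappa$, and $\Psi\ge-C_1$ on $[0,T]$.

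Integrating by parts, the integral in (11) equals
$$\varepsilon(t+T)\Psi(T)-\int_0^T\dot\varepsilon(t+s)\Psi(s)\,ds\ \ge\ \kappa\varepsilon(t+T)-C_1\big(\varepsilon(t)-\varepsilon(t+T)\big).$$
This proves (10) with $C=C_1+\kappa$. ∎

**Lemma 4.** Let $\beta\to\infty$ and let the problem be nonresonant. Then all solutions of (3) are bounded. If also $\int^\infty\varepsilon=\infty$, then $e(z(t))\to0$.

*Proof.* Fix $0<r<R$. Cover the compact set $\{\zeta\in\mathcal C:r\le e(\zeta)\le R\}$ by finitely many neighborhoods from Lemma 3. We obtain constants $\delta,\kappa,C,\bar T$ such that $E(t)=e(z(t))+C\varepsilon(t)$ has the following property. If $t$ is large, $|\Pi x(t)|\le\delta$ and $r\le e(z(t))\le R$, then
$$E(t+T)\le E(t)-\kappa\varepsilon(t)\quad\text{for some }T\in[1,\bar T].\tag{12}$$
Given a time $t_n$, put $t_{n+1}=t_n+1$ if $e(z(t_n))<r$. In that case (9) gives
$$E(t_{n+1})\le r+(c+C)\varepsilon(t_n).\tag{13}$$
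Otherwise put $t_{n+1}=t_n+T$, with $T$ from (12).

For boundedness take $r=1$ and $R=3$, and let $K$ be the constant of Proposition 1(a) for the set $\{e\le3\}$. Start a solution in $Z^\circ$ at a time $t_0$ so late that (12) applies, $K\varepsilon(t_0)\le\delta$ and $(c\bar T+C)\varepsilon(t_0)\le1$. By induction, using (9), (12) and (13), we have $E(t_n)\le2$, and $e\le3$ and $|\Pi x|\le\delta$ on $[t_0,t_n]$. So this solution is bounded. Distances between solutions do not increase, so all solutions are bounded.

Now take any solution, any $r>0$, and $R>r+\sup_te(z(t))$. Since $\Pi x\to0$, the times $t_n$ are well defined when $t_0$ is large. We have $\sum_n\varepsilon(t_n)\ge\bar T^{-1}\int_{t_0}^\infty\varepsilon=\infty$, so (12) forces $e(z(t_n))<r$ for infinitely many $n$. After any such $n$, (12) and (13) give $E(t_l)\le r+(c+C)\varepsilon(t_n)$ for all $l>n$. With (9), this yields $\limsup_te(z(t))\le r$. ∎

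The last lemma shows that equilibria in $Z^\circ$ and resonant oscillations can be followed for all time.

**Lemma 5.** Let $\beta\to\infty$ and $z^*\in Z^\circ$. Let $\hat z=(\hat x,\hat\lambda)$, with $\hat x=\mathbf 1\otimes\hat y$, be either the constant $z^*$ or the oscillation (8) of a resonant mode at $z^*$. Assume one of the following:

1. all gradients are locally Lipschitz and $\int^\infty\varepsilon^2<\infty$;
2. all $f_i$, and all $g_k$ with $k\in A$, are affine on a neighborhood of the range of $\hat y$.

Then $|z(t)-\hat z(t)|$ has a limit for every solution of (3). Moreover, for each $\delta>0$ some solution stays within $\delta$ of $\hat z$ from its initial time on.

*Proof.* By (2), $\lambda^*$ maximizes $\sum_k\lambda_k\langle\nabla g_k(x^*),w_{i(k)}\rangle$ over
$$\Lambda^*=\Big\{\lambda\ge0:\ \operatorname{supp}\lambda\subset A,\ \ \sum_k\lambda_k\nabla g_k(x^*)=-\sum_i\nabla f_i(x^*)\Big\}.$$
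Linear programming duality gives $y_1\in\mathbb R^d$ such that $\tilde w=w+\mathbf 1\otimes y_1$ satisfies
$$\langle\nabla g_k(x^*),\tilde w_{i(k)}\rangle\le0\quad(k\in A),\qquad\text{with equality if }\lambda_k^*>0.\tag{14}$$

Put $\tilde x=\hat x+\varepsilon\tilde w$ and $W=\frac12|x-\tilde x|^2+\frac12|\lambda-\hat\lambda|^2$. Then $H(\beta\tilde x)=p^\circ$ and $\dot{\tilde x}=-F(\hat z)-p^\circ+\dot\varepsilon\tilde w$. Use (7), the monotonicity of $H$, and $L(x,\hat\lambda)\ge L(\hat x,\hat\lambda)+\langle F(\hat z),x-\hat x\rangle$. We get
$$\dot W\le D_{L(\cdot,\hat\lambda)}(\tilde x,\hat x)+\sum_k(\lambda_k-\hat\lambda_k)\big(g_k(\tilde x)-\dot{\hat\lambda}_k\big)+|\dot\varepsilon||\tilde w|\sqrt{2W}.$$
For large $t$, the terms with $k\notin A$ are nonpositive. For $k\in A$,
$$g_k(\tilde x)-\dot{\hat\lambda}_k=\varepsilon\langle\nabla g_k(x^*),\tilde w_{i(k)}\rangle+D_{g_k}(\tilde x,\hat x).$$
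The first summand contributes nonpositively, by (14) and because $\hat\lambda_k\equiv0$ when $\lambda_k^*=0$. Hence, for large $t$ and with $C$ independent of the solution,
$$\dot W\le C(\rho+|\dot\varepsilon|)(1+W),\qquad\rho=\sum_iD_{f_i}(\tilde x,\hat x)+\sum_{k\in A}D_{g_k}(\tilde x,\hat x).$$
In case 1 we have $\rho=O(\varepsilon^2)$. In case 2 we have $\rho=0$ for large $t$. So the derivative of $\log(1+W)$ is bounded above by a fixed integrable function, and $W$ converges. A solution started with $W=0$ at a late time keeps $W$ as small as we wish. Since $\tilde x-\hat x\to0$, both claims follow. ∎

We can now state the main result. It refers to the following condition, which always holds in the scalar setting of [1].

**(S)** Either $d=1$, or all gradients are locally Lipschitz and $\int^\infty dt/\beta^2<\infty$.

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $\beta$ is bounded, the protocol solves (1) if and only if the problem is compatible and nonresonant.

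(b) If $\beta\to\infty$ and $\int^\infty dt/\beta=\infty$, the protocol solves every nonresonant problem, and then $\operatorname{dist}(z(t),Z^\circ)\to0$. Under (S), nonresonance is also necessary.

(c) If $\int^\infty dt/\beta<\infty$, the protocol solves (1) if and only if the problem has no mode.

Under the sufficient condition in each case, $\operatorname{dist}(\lambda(t),\Lambda^*)\to0$. Moreover, all agents converge to one and the same point of $X^*$, provided in case (b) that (S) holds.

*Proof.* (a) Let the problem be compatible and nonresonant, so that $p^\circ=0$. For $z^*\in Z^\circ$, (6) gives
$$\tfrac d{dt}\tfrac12|z-z^*|^2\le-\langle\Pi x,H(\beta\Pi x)\rangle.$$
Thus $z$ and $\dot x$ are bounded, and the right side is integrable. Since $\beta$ stays in a compact subset of $(0,\infty)$, it follows that $\Pi x\to0$ and $H(\beta x)\to0$. By Proposition 1(b) and (c), the $\omega$-limit set $\Omega$ is invariant under $S_t$ and $p=0$ on it. Lemma 2(b) gives $\Omega\subset Z^\circ$. The distance to each point of $Z^\circ$ is nonincreasing, so $z$ converges.

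Conversely, suppose that the protocol solves (1). Then $x$ is bounded and $H(\beta x)\to0$. Let each $\tilde x_i$ satisfy the constraints of agent $i$. By (7) with $\tilde\lambda=0$,
$$\tfrac d{dt}\tfrac12\big(|x-\tilde x|^2+|\lambda|^2\big)\le\textstyle\sum_if_i(\tilde x_i)-f^*+o(1).$$
The differentiated function is nonnegative, so $\sum_if_i(\tilde x_i)\ge f^*$. Every point of $X^*$ therefore solves every local problem, and $p^\circ=0$. A resonant mode would now make (8) an exact solution of (3), so there is none.

(b) Sufficiency is Lemma 4. Now assume (S).

If there is a resonant mode, Lemma 5 applies to its oscillation. When $d=1$, case 2 of that lemma holds by (M1). Some solution thus follows the oscillation so closely that it violates a constraint by a fixed amount at arbitrarily late times. So the protocol does not solve (1).

It remains to prove convergence to one point in the nonresonant case. This is immediate if $X^*$ is a singleton. Otherwise it suffices to show that $|z(t)-z^*|$ has a limit for all $z^*$ in a dense subset of $Z^\circ$. The limit then exists for all $z^*\in Z^\circ$, and it is zero at a cluster point.

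Under the second alternative of (S), Lemma 5 applies to every $z^*\in Z^\circ$. If $d=1$, take $x^*$ in the interior of the interval $X^*$. Each $f_i$ is affine on $X^*$. No constraint is active at $x^*$, since it would vanish near $x^*$ and hence be nonnegative everywhere, against Assumption 2. So $\Lambda^*=\{0\}$, and case 2 of Lemma 5 applies.

(c) By (6), $|z-z^*|$ has a limit for every $z^*\in Z^*$. Hence $z$ is bounded and $\Pi x\to0$. If there is no mode, Proposition 1(c) and Lemma 2(b) place the $\omega$-limit set in $Z^*$, so $z$ converges to a point of $Z^*$.

If there is a mode, start on its oscillation (8) at time $t_0$. Then (6) gives $|z-\hat z|^2\le2c_R\int_{t_0}^\infty\varepsilon$ at all later times. For large $t_0$, this solution keeps violating a constraint by a fixed amount. ∎

**Corollary 1** (gain law). Fix $N$, $d$ and $H$. The protocol solves every nonresonant problem if and only if
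$$\beta(t)\to\infty\qquad\text{and}\qquad\int^\infty\frac{dt}{\beta(t)}=\infty.\tag{15}$$
For $\beta=(1+t)^\gamma$, this means $0<\gamma\le1$.

*Proof.* Sufficiency is Theorem 1(b). For necessity, take $f_i(y)=y^{(1)}+\sum_{l\ge2}(y^{(l)})^2$ for all $i$, and the single constraint $-y^{(1)}\le0$, held by agent 1. This problem is not compatible. It has the mode $v=(1,0,\dots,0)$, $\omega^2=1/N$, and it is nonresonant because $M_2=0$. Parts (a) and (c) exclude every gain that violates (15). ∎

**Corollary 2** (removing resonance). Under (15), the protocol solves (1) in each of the following cases.

(i) Some agent has no constraint, or some $f_i$ is strictly convex.

(ii) The active constraint gradients are linearly independent at each point of $X^*$.

(iii) The problem is arbitrary, and agent 1 multiplies its dual dynamics by a gain $\kappa>0$ outside an exceptional set of at most $d$ values.

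*Proof.* In (i), either some $M_i$ vanishes or (M1) fails. In (ii), the relation $M_1v=M_2v\ne0$ would be a linear dependence among active gradients.

For (iii), let $J$ be the set of $k$ with $\lambda_k>0$ for some $\lambda\in\Lambda^*$. It does not depend on $\kappa$. These $g_k$ vanish on $X^*$, so their gradients are constant there. Hence the matrices $M_i^J=\sum_{k\in K_i\cap J}\nabla g_k\nabla g_k^\top$ do not depend on the point of $X^*$.

By (M2), a resonant mode of the rescaled problem satisfies $\kappa M_1^Jv=M_2^Jv=\omega^2v$. So $v$ is a common eigenvector of two fixed symmetric matrices, with eigenvalue ratio $\kappa$. Vectors belonging to different values of $\kappa$ are orthogonal, so there are at most $d$ such values. ∎

We turn to the speed of convergence.

**Theorem 2.** Let $H(x)=\mathcal Lx$ be linear and let the data be $C^2$. Suppose that at some $z^*\in Z^*$:

- the active gradients are linearly independent and their multipliers are positive;
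- the Hessian of $\sum_if_i+\sum_k\lambda_k^*g_k$ is positive definite on the orthogonal complement of the active gradients.

Then there is $b>0$, depending only on the problem and on $\mathcal L$, with the following property. If $\beta\to\infty$ and $\dot\beta\le b$ for large $t$, every solution satisfies
$$|z(t)-z^*|=O(1/\beta(t)).$$
In particular, $\beta=1+bt$ gives the error $O(1/t)$.

If in addition the problem has a mode and is not compatible, then for every gain with which the protocol solves it, $\int^\infty|\Pi x|\,dt=\infty$ along every solution.

*Proof.* The hypotheses are the standard second-order sufficient conditions, with a unique multiplier. By convexity, $Z^*=\{z^*\}$. A gain as in the first claim satisfies (15), so $z\to z^*$ by Theorem 1(b) and Corollary 2(ii). After a finite time, the inactive multipliers vanish and the active ones are positive. We discard the former, and the dynamics become smooth.

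*Frozen equilibria.* Consider the equations
$$F(\mathbf 1\otimes y+\varepsilon\xi,\lambda)+\mathcal L\xi=0,\qquad g_k(y+\varepsilon\xi_{i(k)})=0\quad(k\in A)$$
for $(y,\xi,\lambda)\in\mathbb R^d\times V\times\mathbb R^A$. At $\varepsilon=0$ they are solved by $(x^*,w,\lambda^*)$.

The Jacobian there is nonsingular. Indeed, summing the first equation over the agents gives the nonsingular KKT matrix in $(y,\lambda)$, and $\mathcal L$ is invertible on $V$. The implicit function theorem gives a $C^1$ curve $z_\varepsilon$ of equilibria for the constant gain $1/\varepsilon$, with $z_0=z^*$.

The error $\Delta=z-z_{\varepsilon(t)}$ satisfies, up to a forcing term $O(|\dot\varepsilon|)$, the linear system
$$\dot\chi_x=-B(t)\chi_x-G(t)^\top\chi_\lambda-\beta\mathcal L\chi_x,\qquad\dot\chi_\lambda=G(t)\chi_x.\tag{16}$$
Here $B(t)\succeq0$ and $G(t)$ are the averages of $\nabla_x^2L$ and of the active constraint Jacobian over the segment from $z_\varepsilon$ to $z$. They tend to their values $B^*,G^*$ at $z^*$. With $\xi=\beta\Pi\chi_x$,
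$$\tfrac d{dt}\tfrac12|\chi|^2=-\langle\chi_x,B\chi_x\rangle-\varepsilon\langle\xi,\mathcal L\xi\rangle.\tag{17}$$

*Contraction.* We claim that the transition matrix of (16) satisfies $\|\Phi(t+1,t)\|\le1-c_0\varepsilon(t)$ for large $t$, where $c_0>0$ depends only on $B^*,G^*,\mathcal L$.

Take $t_n\to\infty$ and solutions $\chi_n$ with $|\chi_n(t_n)|=1$ and $\beta(t_n)(1-|\chi_n(t_n+1)|^2)\to\ell<\infty$. Translate them to $[0,1]$. Since $\beta(t_n+1)/\beta(t_n)\to1$, (17) bounds $\xi_n$ in $L^2$, and then (16) bounds $\dot\chi_n$ in $L^2$. Along a subsequence, $\chi_n\to\chi$ uniformly and $\xi_n\rightharpoonup\xi$. The limits satisfy $|\chi(0)|=1$, $\ell\ge2\int_0^1\langle\xi,\mathcal L\xi\rangle$, and
$$\Pi\chi_x=0,\qquad B^*\chi_x=0,\qquad\dot\chi_x=-G^{*\top}\chi_\lambda-\mathcal L\xi,\qquad\dot\chi_\lambda=G^*\chi_x.$$
Solutions $(\chi,\xi)$ of these relations with $\xi\in V$ are determined by $\chi(0)$. They thus form a finite-dimensional space.

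Suppose that $\xi=0$, and write $\chi_x=\mathbf 1\otimes y$. Then $\dot y=-\sum_{k\in K_i\cap A}\chi_{\lambda,k}\nabla g_k(x^*)$ for every $i$. Linear independence and $N\ge2$ give $\chi_\lambda=0$. Hence $G^*\chi_x=0$, and the Hessian condition gives $y=0$.

So $\int_0^1\langle\xi,\mathcal L\xi\rangle$ is positive definite on this space. Therefore $\ell\ge4c_0$ for a suitable $c_0>0$, and the claim follows.

*The rate.* Write $\varepsilon_n=\varepsilon(n)$. For large $n$, variation of constants gives
$$|\Delta(n+1)|\le(1-c_0\varepsilon_n)|\Delta(n)|+C(\varepsilon_n-\varepsilon_{n+1}).$$
Take $b=c_0/2$, so that $\varepsilon_n-\varepsilon_{n+1}\le c_0\varepsilon_n^2/2$. For $K\ge C$, the bound $|\Delta(n)|\le K\varepsilon_n$ then passes from $n$ to $n+1$. Since $\|\Phi\|\le1$ and $|z_\varepsilon-z^*|=O(\varepsilon)$, the rate follows.

*The lower bound.* By Theorem 1, a gain that solves such a problem satisfies (15), and then $z\to z^*$. Proposition 1(b) gives $\int_n^{n+1}\beta\mathcal Lx\to p^\circ\ne0$. So for large $n$ the integral $\int_n^{n+1}|\Pi x|$ is at least a fixed multiple of $\varepsilon_{n+1}$, and $\sum_n\varepsilon_n=\infty$. ∎

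**Remark 1.** The choice of gain involves a trade-off: $1/\beta$ is both the order of the bias and the order of the damping. For linear coupling, the time change $d\tau=\beta\,dt$ turns (3) into a fixed consensus flow with gradient step $a=1/\beta$. Condition (15) then reads $a\to0$ and $\int a^2d\tau=\infty$. The customary square-integrable steps are thus exactly the vanishing steps that fail in Corollary 1.

## 4 Worked Examples

In both examples, $N=2$ and $H_1(x)=-H_2(x)=x_1-x_2$.

**Example 1.** Let $d=1$ and
$$f_1(y)=f_2(y)=y+\max\{-1-y,0\}^3,\qquad g_1(y)=-y,\qquad g_2(y)=-y-1,$$
where agent $i$ holds $g_i$. All hypotheses of [1, Theorem 1] are met. The team optimum is $0$, and the local optima are $0$ and $-1$.

For constant $\beta>1$, the state $x=(0,-1/\beta)$, $\lambda=(2,0)$ is an equilibrium of (3), and it is stable by (5). It solves neither the team problem nor the pair of local problems. This disproves that theorem.

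The problem has the mode $v=1$, $\omega^2=1/2$, and it is nonresonant because $M_2=0$. By Theorem 1, the protocol solves it exactly when (15) holds. The weak damping can be seen directly. At the equilibrium above, the characteristic polynomial in the variables $(x_1,x_2,\lambda_1)$ is $s^3+2\beta s^2+s+\beta$. Two of its roots are $\pm\mathrm i/\sqrt2-1/(8\beta)+O(\beta^{-2})$.

**Example 2** (the integral in (S) is sharp). Let $d=2$, with coordinates $(y,s)$, and let $o=(-1,0)$. Define $\varphi(x)=|x-o|$ if $|x-o|\ge\frac12$, and $\varphi(x)=|x-o|^2+\frac14$ otherwise. This function is convex and has a 2-Lipschitz gradient. Take
$$f_1=\varphi+s,\qquad f_2=\varphi-s,\qquad g_1=g_2=-y.$$
Then $X^*=\{0\}$, the problem is not compatible, and the multiplier in $Z^\circ$ is $(1,1)$. The pair $v=(1,0)$, $\omega=1$ is a resonant mode.

*The protocol solves this problem if and only if $\beta\to\infty$ and $\int^\infty dt/\beta^2=\infty$.*

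Necessity follows from Theorem 1. For sufficiency, define $\sigma(t)>0$ by $2\beta\sigma+\sigma(1+\sigma^2)^{-1/2}=1$. Then $\sigma\downarrow0$ and $\sigma\ge1/(2\beta+1)$. The frozen system has the equilibrium $z^\sigma$ given by
$$x_1^\sigma=(0,-\sigma),\qquad x_2^\sigma=(0,\sigma),\qquad\lambda_i^\sigma=(1+\sigma^2)^{-1/2},$$
and this path has finite length. Put $W=|z-z^\sigma|$ and
$$\Gamma=\tfrac12\textstyle\sum_i|\nabla\varphi(x_i)-\nabla\varphi(x_i^\sigma)|^2+\beta\,|(x_1-x_2)-(x_1^\sigma-x_2^\sigma)|^2.$$
By (5) and the cocoercivity of $\nabla\varphi$, we have $\frac d{dt}\frac12W^2\le-\Gamma+W|\dot z^\sigma|$. So $W$ converges and $\Gamma$ is integrable.

The vector $x_i-o$ is a bounded multiple of $\nabla\varphi(x_i)$, and $\nabla\varphi(x_i^\sigma)$ is parallel to $(1,\mp\sigma)$. Hence the four quantities
$$s_1+\sigma(1+y_1),\qquad s_2-\sigma(1+y_2),\qquad y_1-y_2,\qquad s_2-s_1-2\sigma$$
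are $O(\sqrt\Gamma)$. It follows that $\sigma(y_1+y_2)=O(\sqrt\Gamma)$, and then $|x-x^\sigma|=O(\beta\sqrt\Gamma)$. With $l_i=\lambda_i-\lambda_i^\sigma$, the dynamics give
$$\dot y_i=l_i+O(\beta\sqrt\Gamma),\qquad|\dot l_i|\le|y_i|+|\dot z^\sigma|.$$

Since $\Gamma$ is integrable and $\sum_n\beta(n+1)^{-2}=\infty$, we have $\int_n^{n+1}\beta\sqrt\Gamma\to0$ along a subsequence. On these intervals, $x-x^\sigma\to0$ in $L^1$ and the variation of $l_i$ tends to zero. Integrating the equation for $\dot y_i$ against $(t-n)(n+1-t)$ then shows that $l_i\to0$ there. Thus $\liminf W=0$, and so $W\to0$.

## 5 Conclusion

We determined when local primal-dual dynamics, coupled through relative positions, reach exact constrained optimal consensus. Bounded gains leave a bias, and gains with integrable reciprocal inherit the oscillations of the centralized flow. Every gain in between solves every nonresonant convex problem, and a generic dual gain at one agent makes any problem nonresonant.

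Two questions remain for $d\ge2$ when (S) fails. We proved convergence to the solution set, but not to a single point of it when the minimizer is not unique. We also did not classify the resonant problems in that range. Example 2 shows that their behavior depends on curvature away from the solution set.
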